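\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Three iterations for solving well-posed fully-coupled FBSDEs\\ on an arbitrary time horizon}
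\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji, Peng, Peng and Zhang solve a fully-coupled forward-backward stochastic differential equation (FBSDE) by a Picard iteration whose steps are control problems with a terminal loss. They prove convergence when the losses vanish and the horizon and the Lipschitz constants are small. We modify the iteration and obtain the same conclusion, with a geometric rate, for every Lipschitz FBSDE that is well-posed with respect to additive square-integrable data. No smallness, monotonicity or nondegeneracy is needed, and the diffusion may depend on $Z$. Well-posedness is also necessary for uniform convergence. The modification cannot be avoided: for one strongly monotone linear FBSDE, every method that starts from zero and combines Picard steps linearly fails to converge.
\\ \\
\textbf{Keywords} fully-coupled FBSDEs $\cdot$ Picard iteration $\cdot$ deep BSDE method $\cdot$ stochastic control $\cdot$ alternating projections
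\end{abstract}

\section{Introduction}

The theory of nonlinear backward stochastic differential equations (BSDEs) goes back to Pardoux and Peng \cite{PP}. In stochastic control and in finance the backward unknowns often feed back into the forward state, which leads to the fully-coupled FBSDE
\begin{equation}\label{eq:FBSDE}
\begin{cases}
X_t=x_0+\displaystyle\int_0^t b(s,X_s,Y_s,Z_s)\rmd s+\int_0^t\sigma(s,X_s,Y_s,Z_s)\rmd W_s,\\[2mm]
Y_t=g(X_T)+\displaystyle\int_t^T f(s,X_s,Y_s,Z_s)\rmd s-\int_t^T Z_s\rmd W_s.
\end{cases}
\end{equation}
Its solvability has been established by contraction for short horizons or weak coupling \cite{Ant,PT}, by continuation under monotonicity conditions \cite{HP,PW,Yong}, and through decoupling fields \cite{MPY,MWZZ}.

A common way to compute the solution is to reduce \eqref{eq:FBSDE} to a sequence of decoupled problems. Examples are the Markovian iteration \cite{BZ,HO}, the steepest descent method \cite{CZ}, and the nested local Picard iterations of \cite{CCD}, which rely on a regular decoupling field. In high dimension a decoupled problem can be treated by the deep BSDE method \cite{EHJ,HL}, which takes $(Y_0,Z)$ as a control and minimizes the error in the terminal condition.

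Ji, Peng, Peng and Zhang \cite{JPPZ} combined the two ideas. Their third algorithm freezes the previous $(Y,Z)$ in the forward equation and solves the resulting decoupled system up to a terminal loss $\ell_k$. Their main result, \cite[Theorem 4]{JPPZ}, states that $\ell_k\to0$ implies
\begin{equation}\label{eq:err}
\mathcal E_k:=\E\Big[\sup_{0\le t\le T}\big(|X^k_t-X_t|^2+|Y^k_t-Y_t|^2\big)+\int_0^T|Z^k_t-Z_t|^2\rmd t\Big]\longrightarrow0 .
\end{equation}
It requires $T$ and the Lipschitz constant to be so small that the Picard map is a contraction.

Later work has gone in two directions. The first consists of a posteriori estimates, which bound the error by a residual of the coupled system. These are available under contraction or weak coupling \cite{NHO,WNL}, under monotonicity \cite{RSZ,Key}, and for a class of strongly coupled equations with $\sigma$ independent of $Z$ \cite{BF}. Such an estimate does not say how to make the residual small. The second direction consists of convergent iterations. The convergence theorem of \cite{CLX} again needs weak coupling, and \cite{AAL} treats fictitious play for the FBSDEs of differential games. Closest to our aim is the work of Meynard \cite{Mey} (see also \cite{Mey2}), whose extragradient method converges geometrically on any horizon under strong monotonicity. The equations of \cite{Mey} may be of mean-field type, but their noise is additive and their coefficients do not contain $Z$.

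In this paper we obtain \eqref{eq:err} from well-posedness alone. Our hypothesis is that \eqref{eq:FBSDE} remains uniquely solvable when square-integrable terms are added to $b,\sigma,f,g$, and that the solution is Lipschitz in these terms. Each step of our iteration consists of one terminal-loss problem, for a linear BSDE with constant coefficients, and one update that is performed separately at each $(t,\omega)$. We prove the following.
\begin{enumerate}[(i)]
\item For every horizon and every initial guess,
\[
\mathcal E_k\le C\kappa^2\Big(q^kR_0^2+\sum_{j=0}^kq^{k-j}\ell_j\Big),\qquad q=1-\frac1{8\kappa^2}.
\]
Here $C$ is an absolute constant, $R_0$ is the initial residual, and $\kappa$ is an explicit function of the Lipschitz and stability constants (Theorem \ref{thm:main}). The coefficients may be random, and $\sigma$ may be degenerate and depend on $Z$.
\item The hypothesis is necessary for convergence that is uniform in the data and the initial guess (Theorem \ref{thm:nec}). It holds in the setting of \cite[Theorem 4]{JPPZ}, under the Peng--Wu monotonicity conditions, and for equations of neither kind.
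\item The Picard iteration has no such property. There is a strongly monotone linear FBSDE for which it fails to converge, even after damping, averaging, momentum or Anderson acceleration (Theorem \ref{thm:fail}).
\end{enumerate}
We give three pointwise updates. The first needs no further assumption, but it involves a finite-dimensional minimization that may be nonconvex. The second is explicit and applies when the coefficients have uniformly continuous derivatives. The third solves a convex problem, needs no smoothness, and covers both the contractive and the monotone setting.

The iteration is an inexact method of alternating projections. Local linear convergence of that method for transversal nonconvex sets is proved in \cite{LLM,DIL}, and linearized projections are studied in \cite{DL}. Alternating between linear differential constraints and a pointwise nonlinear law is familiar in computational mechanics \cite{Lad,KO}. The least-norm direction in our third update follows Goldstein \cite{Gol}. The points specific to FBSDEs are that well-posedness gives a \emph{global} transversality estimate, and that one of the two projections is a decoupled terminal-loss problem.

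Section 2 contains the assumptions and preliminary facts. Section 3 introduces the control problem and the three updates, and proves (i) and the necessity statement in (ii). Section 4 summarizes the algorithm. Section 5 verifies the assumptions in examples and proves (iii).

\section{Preliminaries on FBSDEs}

Fix $T>0$, $x_0\in\R^n$ and a $d$-dimensional Brownian motion $W$ with augmented natural filtration $(\mathcal F_t)$. The unknowns $X,Y,Z$ take values in $\R^n,\R^m,\R^{m\times d}$. These spaces, $\R^{n\times d}$ and their products carry the Euclidean norm, and linear maps between them carry the operator norm. We write $M^2$ for the progressively measurable processes $\varphi$ with $\E\int_0^T|\varphi_t|^2\rmd t<\infty$.

\begin{assu}\label{a:lip}
The coefficients $b,\sigma,f$ are progressively measurable and $g$ is $\mathcal F_T$-measurable, with $(b,\sigma,f)(\cdot,0,0,0)\in M^2$ and $\E|g(0)|^2<\infty$. For all $(t,\omega)$ the maps $(x,y,z)\mapsto(b,\sigma,f)(t,\omega,x,y,z)$ and $x\mapsto g(\omega,x)$ are $L$-Lipschitz.
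\end{assu}

This assumption is in force throughout. We use the Hilbert spaces
\begin{align*}
\UU&=M^2(\R^n\times\R^m\times\R^{m\times d})\times L^2(\mathcal F_T;\R^n),\\
\VV&=M^2(\R^n\times\R^{n\times d}\times\R^m)\times L^2(\mathcal F_T;\R^m),
\end{align*}
and denote all $L^2$ norms by $\|\cdot\|$. The coefficients define the $L$-Lipschitz map
\[
F:\UU\to\VV,\qquad F(x,y,z,\xi)=\big(b(\cdot,x,y,z),\sigma(\cdot,x,y,z),f(\cdot,x,y,z),g(\xi)\big).
\]
Let $\cI\subset\UU$ be the set of all $\Theta=(X,Y,Z,X_T)$ such that
\[
\rmd X_t=B_t\rmd t+\Sigma_t\rmd W_t,\quad X_0=x_0,\qquad \rmd Y_t=-H_t\rmd t+Z_t\rmd W_t,\quad Y_0\in\R^m,
\]
for some $B,\Sigma,H\in M^2$, and put $D\Theta=(B,\Sigma,H,Y_T)\in\VV$. Define $\cI_0$, and $D$ on $\cI_0$, in the same way with $x_0=0$. For $e=(e^b,e^\sigma,e^f,e^g)\in\VV$, the equation
\begin{equation}\label{eq:e}
D\Theta=F(\Theta)+e,\qquad\Theta\in\cI,
\end{equation}
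is \eqref{eq:FBSDE} with coefficients $b+e^b$, $\sigma+e^\sigma$, $f+e^f$, $g+e^g$.

\begin{assu}[well-posedness]\label{a:wp}
For each $e\in\VV$, equation \eqref{eq:e} has a unique solution $\Theta^e$. There is a constant $K$ such that $\|\Theta^e-\Theta^{e'}\|\le K\|e-e'\|$ for all $e,e'\in\VV$.
\end{assu}

Under this assumption we write $\Theta^*=(X,Y,Z,X_T)$ for the solution of \eqref{eq:FBSDE} and set
\begin{equation}\label{eq:const}
\Lambda=\sqrt{1+L^2},\qquad\kappa=\Lambda(1+\Lambda K)\ge1,\qquad q=1-\frac1{8\kappa^2}.
\end{equation}

The Picard map $\cP_e:\UU\to\cI$ sends $(x,y,z,\xi)$ to the solution of the decoupled system obtained from \eqref{eq:e} by replacing $(Y,Z)$ with $(y,z)$ in $b$ and $\sigma$. Its fixed points are the solutions of \eqref{eq:e}. Let hats denote the differences between two inputs $(y,z,e)$ and between their outputs. The classical estimates for Lipschitz SDEs and BSDEs \cite[Chapters 3 and 4]{Zhang} give, with $c=c(L,T)$,
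\begin{align}
\E\sup_t|\hat X_t|^2&\le c\,\big(\|\hat y\|^2+\|\hat z\|^2+\|\hat e\|^2\big),\label{eq:sde}\\
\E\sup_t|\hat Y_t|^2+\|\hat Z\|^2&\le c\,\big(\|\hat X\|^2+\|\hat X_T\|^2+\|\hat e\|^2\big).\label{eq:bsde}
\end{align}
In particular $\cP_e(\theta)$ is Lipschitz in $(\theta,e)$.

Our iterates will be general elements of $\UU$. The next lemma lets us use Assumption \ref{a:wp} at such points.

\begin{lem}\label{lem:dense}
$\cI$ is dense in $\UU$.
\end{lem}

\begin{proof}
Since $\cI$ is a translate of $\cI_0$, we may take $x_0=0$. The processes $\int_0^\cdot\varphi_s\rmd s$ with $\varphi\in M^2$ are dense in $M^2$. Indeed, for $x\in M^2$ the process $\lambda\int_0^t\ee^{-\lambda(t-s)}x_s\rmd s$ is of this form and tends to $x$ in $M^2$ as $\lambda\to\infty$.

Given $(x,y,z,\xi)\in\UU$, choose two such processes, $N$ close to $x$ and $N'$ close to $y-\int_0^\cdot z\rmd W$. For an integer $j\ge1$ put
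\[
X_t=N_t+(t/T)^j\,\E[\xi-N_T\mid\mathcal F_t],\qquad Y_t=N'_t+\int_0^tz_s\rmd W_s,\qquad Z=z .
\]
By martingale representation $(X,Y,Z,X_T)\in\cI_0$. Moreover $X_T=\xi$, and $X\to N$ in $M^2$ as $j\to\infty$.
\end{proof}

Elements of $\UU$ and $\VV$ are functions on the disjoint union $\Xi=([0,T]\times\Omega)\sqcup\Omega$. The first part carries the progressive $\sigma$-field and $\mathrm dt\otimes\mathbb P$, and the second carries $\mathcal F_T$ and $\mathbb P$. The map $F$ acts pointwise: $F(\theta)(\zeta)=F_\zeta(\theta(\zeta))$, where $F_\zeta$ is $(b,\sigma,f)(t,\omega,\cdot)$ on the first part and $g(\omega,\cdot)$ on the second. Any measurable pointwise operation therefore preserves adaptedness.

We shall use one selection fact \cite[Theorem 14.37]{RW}. If a function is measurable in $\zeta$, continuous in a finite-dimensional variable, and attains its minimum over a fixed closed set for each $\zeta$, then a minimizer can be chosen measurably in $\zeta$.

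\section{Solving FBSDEs by a sequence of optimal control problems}

In $\UU\times\VV$ consider
\[
\cA=\{(\Theta,D\Theta):\Theta\in\cI\},\qquad\cL=\{(u,Du):u\in\cI_0\},\qquad\Gamma(\theta)=(\theta,F(\theta)).
\]
The map $\Gamma$ and its pointwise versions $\Gamma_\zeta$ are $\Lambda$-Lipschitz, and $\theta$ solves \eqref{eq:FBSDE} exactly when $\Gamma(\theta)\in\cA$. We measure the quality of $\theta\in\UU$ by the residual
\[
R(\theta)=\operatorname{dist}(\Gamma(\theta),\cA).
\]

\subsection{The control problem}

Regroup an element $w=((x,y,z,\xi),(v^b,v^\sigma,v^f,v^g))$ of $\UU\times\VV$ into a state, a drift, a diffusion and a terminal value, each with $n+m$ rows:
\begin{equation}\label{eq:regroup}
\bar S=\binom xy,\qquad\mu=\binom{v^b}{-v^f},\qquad\nu=\binom{v^\sigma}{z},\qquad\tau=\binom{\xi}{v^g}.
\end{equation}
This is an isometry, and we identify $w$ with $(\bar S,\mu,\nu,\tau)$. Then $\cA$ consists of the tuples $(S,\mu,\nu,S_T)$ with $\mathrm dS=\mu\rmd t+\nu\rmd W$ and $S_0\in\{x_0\}\times\R^m$. Since $S_0=\E[S_T-\int_0^T\mu_t\rmd t]$ depends continuously on the tuple, $\cA$ is a closed affine subspace, with direction $\cL$. Let $\Pi$ be the orthogonal projection onto $\cA$, and $Q$ the orthogonal projection onto $\cL^\perp$.

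Given $w=(\bar S,\mu,\nu,\tau)$, we regard $U_0\in\R^{n+m}$ and $V\in M^2(\R^{(n+m)\times d})$ as controls in the problem
\begin{equation}\label{eq:control}
\begin{gathered}
\inf_{U_0,V}\ \ell,\qquad\ell=\E|U_T-\tau|^2,\\
\text{s.t.}\quad U_t=U_0+\int_0^t(U_s+\mu_s-\bar S_s)\rmd s+\int_0^tV_s\rmd W_s .
\end{gathered}
\end{equation}
Let $U_0^{(2)}$ be the last $m$ entries of $U_0$. For any control, optimal or not, solve the linear forward equation
\begin{equation}\label{eq:S}
S_t=\binom{x_0}{U_0^{(2)}}+\int_0^t(\mu_s+U_s-S_s)\rmd s+\frac12\int_0^t(\nu_s+V_s)\rmd W_s .
\end{equation}
The \emph{output} of the control is $a=\big(S,\ \mu+U-S,\ \tfrac12(\nu+V),\ S_T\big)\in\cA$.

\begin{prop}\label{p:control}
The infimum in \eqref{eq:control} is zero and is attained. The output of every control satisfies $\|a-\Pi w\|^2\le\ell$.
\end{prop}

\begin{proof}
\emph{Step 1.} The linear BSDE with the dynamics in \eqref{eq:control} and $U_T=\tau$ has a unique solution, which gives a control with zero loss. For this control put $p=S-U$. (The same kind of substitution decouples the linear system in \cite{HP}.) Then
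\[
\mathrm dp=(\bar S-S)\rmd t+\tfrac12(\nu-V)\rmd W,\qquad w-a=\big(\bar S-S,\ p,\ \tfrac12(\nu-V),\ -p_T\big).
\]
For $l=(S',\mu',\nu',S'_T)\in\cL$, It\^o's formula applied to $\ip{p_t}{S'_t}$ gives $\ip{w-a}{l}=-\ip{p_0}{S'_0}$. This is zero, because the last $m$ entries of $p_0$ and the first $n$ entries of $S'_0$ vanish. Hence $a=\Pi w$.

\emph{Step 2.} Take any control, and let hats denote differences from the processes of Step 1. We have $\mathrm d\hat U=\hat U\rmd t+\hat V\rmd W$, so
\[
\ell=\E|\hat U_T|^2=|\hat U_0|^2+2\|\hat U\|^2+\|\hat V\|^2 .
\]
Also $\mathrm d\hat S=(\hat U-\hat S)\rmd t+\frac12\hat V\rmd W$, so $\E|\hat S_T|^2=|\hat S_0|^2+2\ip{\hat S}{\hat U-\hat S}+\frac14\|\hat V\|^2$. Since $|\hat S_0|\le|\hat U_0|$,
\[
\|a-\Pi w\|^2=\|\hat S\|^2+\|\hat U-\hat S\|^2+\tfrac14\|\hat V\|^2+\E|\hat S_T|^2
=|\hat S_0|^2+\|\hat U\|^2+\tfrac12\|\hat V\|^2\le\ell.\qedhere
\]
\end{proof}

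The next proposition is where well-posedness enters. It holds on all of $\UU$, however far from the solution.

\begin{prop}\label{p:key}
Let Assumption \ref{a:wp} hold. Then $Q\Gamma:\UU\to\cL^\perp$ is a bijection, and
\begin{equation}\label{eq:bilip}
\|\Gamma(\theta')-\Gamma(\theta)\|\le\Lambda\|\theta'-\theta\|\le\kappa\,\|Q\Gamma(\theta')-Q\Gamma(\theta)\|,\qquad\theta,\theta'\in\UU.
\end{equation}
If in addition every $F_\zeta$ is continuously differentiable, then, with the Jacobian acting pointwise,
\begin{equation}\label{eq:dual}
\|\nabla\Gamma(\theta)^\top\varrho\|\ge\frac\Lambda\kappa\|\varrho\|,\qquad\theta\in\UU,\ \varrho\in\cL^\perp .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the estimate.} Each $\Theta\in\cI$ solves \eqref{eq:e} with $e=D\Theta-F(\Theta)$. Applying Assumption \ref{a:wp} to $\theta\in\cI$ and $\theta+u$ gives
\begin{equation}\label{eq:shift}
\|u\|\le K\|Du-F(\theta+u)+F(\theta)\|,\qquad u\in\cI_0 .
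\end{equation}
The term $D\theta$ has cancelled, and for fixed $u$ the right side is continuous in $\theta\in\UU$. By Lemma \ref{lem:dense}, \eqref{eq:shift} holds for every $\theta\in\UU$.

Now let $\theta,\theta'\in\UU$ and write $\Gamma(\theta')-\Gamma(\theta)=(u,Du)+\varrho$, with $u\in\cI_0$ and $\varrho=(\varrho_1,\varrho_2)\in\cL^\perp$. Then $\theta'=\theta+u+\varrho_1$ and
\[
\|Du-F(\theta+u)+F(\theta)\|=\|F(\theta')-F(\theta+u)-\varrho_2\|\le L\|\varrho_1\|+\|\varrho_2\|\le\Lambda\|\varrho\|.
\]
So $\|\theta'-\theta\|\le\|u\|+\|\varrho_1\|\le(1+\Lambda K)\|\varrho\|$. This proves \eqref{eq:bilip} and injectivity.

\emph{Step 2: surjectivity.} The range of $Q\Gamma$ is closed, by continuity and \eqref{eq:bilip}. Given $(\Theta',v)\in\cI\times\VV$, let $\Theta$ solve \eqref{eq:e} with $e=D\Theta'-v$. Then
\[
\Gamma(\Theta)-(\Theta',v)=\big(\Theta-\Theta',D(\Theta-\Theta')\big)\in\cL .
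\]
Thus the range contains $Q(\cI\times\VV)$, which is dense in $\cL^\perp$ by Lemma \ref{lem:dense}.

\emph{Step 3: proof of \eqref{eq:dual}.} For $\lambda>0$, Steps 1 and 2 provide $h_\lambda\in\UU$ with $Q\Gamma(\theta+h_\lambda)-Q\Gamma(\theta)=\lambda\varrho$ and $\|h_\lambda\|\le\kappa\lambda\|\varrho\|/\Lambda$. Hence
\[
\lambda\|\varrho\|^2=\ip{\varrho}{\Gamma(\theta+h_\lambda)-\Gamma(\theta)}
\le\frac{\kappa\lambda}{\Lambda}\|\varrho\|\int_0^1\|\nabla\Gamma(\theta+sh_\lambda)^\top\varrho\|\rmd s .
\]
For fixed $\varrho$ the map $\theta\mapsto\nabla\Gamma(\theta)^\top\varrho$ is continuous from $\UU$ to $\UU$, by dominated convergence along a.e.\ convergent subsequences. Divide by $\lambda$ and let $\lambda\downarrow0$.
\end{proof}

We can now describe the iteration. Start from any $\theta^0\in\UU$. Given $\theta^k$, choose a control in \eqref{eq:control} with $w=\Gamma(\theta^k)$. Call its loss $\ell_k$ and its output
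\[
a^k=(\Theta^k,D\Theta^k),\qquad\Theta^k=(X^k,Y^k,Z^k,X^k_T).
\]
Thus $(X^k,Y^k)=S$, and $Z^k$ is the lower block of $\frac12(\nu+V)$. Put $R_k=R(\theta^k)$ and $r=\Gamma(\theta^k)-a^k$. By Proposition \ref{p:control},
\begin{equation}\label{eq:split}
r=\varrho+\epsilon,\qquad\varrho\in\cL^\perp,\quad\|\varrho\|=R_k,\qquad\epsilon\in\cL,\quad\|\epsilon\|^2\le\ell_k .
\end{equation}
It remains to choose $\theta^{k+1}$. Each of the three choices below will satisfy
\begin{equation}\label{eq:step}
R_{k+1}^2\le\|\Gamma(\theta^{k+1})-a^k\|^2\le qR_k^2+2\ell_k .
\end{equation}
The first inequality is automatic, because $a^k\in\cA$.

\subsection{Case 1: Update based on the nearest point}

Choose measurably
\begin{equation}\label{eq:case1}
\theta^{k+1}(\zeta)\in\operatorname*{arg\,min}_{\vartheta}\ |\Gamma_\zeta(\vartheta)-a^k(\zeta)|,\qquad\zeta\in\Xi .
\end{equation}
The function being minimized is continuous and coercive, so a minimizer exists. Comparison with $\vartheta=\theta^k(\zeta)$ gives $|\theta^{k+1}-\theta^k|\le2|r|$, so $\theta^{k+1}\in\UU$.

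\begin{prop}\label{p:1}
Under Assumption \ref{a:wp}, the update \eqref{eq:case1} satisfies \eqref{eq:step}.
\end{prop}

\begin{proof}
Let $\lambda=1/(2\kappa^2)$. By Proposition \ref{p:key} there is $\theta'\in\UU$ such that $\Delta=\Gamma(\theta')-\Gamma(\theta^k)$ satisfies $Q\Delta=-\lambda\varrho$ and $\|\Delta\|\le\kappa\lambda R_k$. By \eqref{eq:case1} and \eqref{eq:split},
\begin{align*}
\|\Gamma(\theta^{k+1})-a^k\|^2&\le\|\varrho+\epsilon+\Delta\|^2=(1-2\lambda)R_k^2+\|\epsilon+\Delta\|^2\\
&\le(1-2\lambda+2\kappa^2\lambda^2)R_k^2+2\ell_k=(1-\lambda)R_k^2+2\ell_k ,
\end{align*}
and $1-\lambda\le q$.
\end{proof}

\subsection{Case 2: Update based on gradient steps}

For smooth coefficients no minimization is needed.

\begin{assu}\label{a:smooth}
Each $F_\zeta$ is differentiable, and $\nabla F_\zeta$ is uniformly continuous, uniformly in $\zeta$.
\end{assu}

Fix $\delta>0$ such that $|\nabla F_\zeta(\vartheta)-\nabla F_\zeta(\vartheta')|\le\Lambda/(4\kappa)$ whenever $|\vartheta-\vartheta'|\le\delta$. At each $\zeta$, which we drop from the notation, let $N=\max\{1,\lceil|r|/\delta\rceil\}$ and set
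\begin{equation}\label{eq:case2}
\vartheta_0=\theta^k,\qquad\vartheta_{j+1}=\vartheta_j-\frac{\nabla\Gamma(\vartheta_j)^\top r}{N\Lambda^2}\quad(0\le j<N),\qquad\theta^{k+1}=\vartheta_N .
\end{equation}
The number $N$ depends on $\zeta$ because a residual that is small in $L^2$ can be large on a small set. Each step has length at most $|r|/(N\Lambda)\le\delta$. In particular $|\vartheta_j-\theta^k|\le|r|$ for all $j$, and $\theta^{k+1}\in\UU$.

\begin{prop}\label{p:2}
Under Assumptions \ref{a:wp} and \ref{a:smooth}, the update \eqref{eq:case2} satisfies \eqref{eq:step}.
\end{prop}

\begin{proof}
\emph{Step 1: pointwise descent.} Put
\[
p_j=\Lambda^{-1}|\nabla\Gamma(\vartheta_j)^\top r|,\qquad\gamma=\Big(\frac1N\sum_{j<N}p_j^2\Big)^{1/2},\qquad\Delta=\Gamma(\theta^{k+1})-\Gamma(\theta^k).
\]
Since $|\vartheta_{j+1}-\vartheta_j|=p_j/(N\Lambda)$, we have $|\Delta|\le N^{-1}\sum_jp_j\le\gamma$. By the choice of $\delta$,
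\[
\ip{r}{\Gamma(\vartheta_{j+1})-\Gamma(\vartheta_j)}\le-\frac{p_j^2}N+\frac{|r|\,p_j}{4\kappa N}.
\]
Summing over $j$ gives $\ip r\Delta\le-\gamma^2+|r|\gamma/(4\kappa)$. Therefore
\begin{equation}\label{eq:descent}
|\Gamma(\theta^{k+1})-a^k|^2=|r+\Delta|^2\le|r|^2-\gamma^2+\frac{|r|\gamma}{2\kappa}\le\Big(1+\frac1{8\kappa^2}\Big)|r|^2-\frac{\gamma^2}2 .
\end{equation}

\emph{Step 2: a lower bound for $\gamma$.} At each $\zeta$ let $\bar\theta=\vartheta_j$, where $j<N$ is the first index at which $p_j$ is smallest. Then $\bar\theta\in\UU$ and $\gamma\ge\Lambda^{-1}|\nabla\Gamma(\bar\theta)^\top r|$. By \eqref{eq:dual} and \eqref{eq:split},
\begin{equation}\label{eq:gamma}
\|\gamma\|\ge R_k/\kappa-\|\epsilon\| .
\end{equation}

\emph{Step 3.} It follows from \eqref{eq:gamma} that $\|\gamma\|^2\ge R_k^2/(2\kappa^2)-\|\epsilon\|^2$. Integrate \eqref{eq:descent} over $\Xi$ and use $\|r\|^2=R_k^2+\|\epsilon\|^2$:
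\[
\|\Gamma(\theta^{k+1})-a^k\|^2\le\Big(1+\frac1{8\kappa^2}-\frac1{4\kappa^2}\Big)R_k^2+\Big(\frac32+\frac1{8\kappa^2}\Big)\|\epsilon\|^2\le qR_k^2+2\ell_k .\qedhere
\]
\end{proof}

\subsection{Case 3: Update based on a convex set of slopes}

The contraction and monotonicity criteria are convex conditions on the increments of the coefficients. This allows an update that needs neither derivatives nor a nonconvex minimization.

\begin{assu}\label{a:convex}
There are compact convex sets $\cJ_\zeta$ of matrices of norm at most $L$, one for each of the two parts of $\Xi$, such that:
\begin{enumerate}[(i)]
\item for all $\zeta,\vartheta,h$ there is $J\in\cJ_\zeta$ with $F_\zeta(\vartheta+h)-F_\zeta(\vartheta)=Jh$;
\item for every measurable choice $\bar J(\zeta)\in\cJ_\zeta$, the linear FBSDE with coefficients $\vartheta\mapsto\bar J(\zeta)\vartheta$ satisfies Assumption \ref{a:wp} with the same constant $K$.
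\end{enumerate}
\end{assu}

Write $r=(r_1,r_2)\in\UU\times\VV$. At each $\zeta$ set
\begin{equation}\label{eq:case3}
\theta^{k+1}=\theta^k-\Lambda^{-2}p,\qquad p=\text{the element of least norm in }\{r_1+J^\top r_2:J\in\cJ_\zeta\}.
\end{equation}
By measurable selection $p=r_1+\bar J^\top r_2$ for a measurable choice $\bar J(\zeta)\in\cJ_\zeta$. Since $|p|\le\Lambda|r|$, we have $\theta^{k+1}\in\UU$.

\begin{prop}\label{p:3}
Under Assumptions \ref{a:wp} and \ref{a:convex}, the update \eqref{eq:case3} satisfies \eqref{eq:step}.
\end{prop}

\begin{proof}
Let $\gamma=|p|/\Lambda$ and $h=-\Lambda^{-2}p$. By (i), at each $\zeta$ the increment $\Delta=\Gamma(\theta^{k+1})-\Gamma(\theta^k)$ equals $(h,Jh)$ for some $J\in\cJ_\zeta$. Thus $|\Delta|\le\gamma$. Since $p$ has least norm in a convex set,
\[
\ip r\Delta=-\Lambda^{-2}\ip{r_1+J^\top r_2}{p}\le-\gamma^2 .
\]
So \eqref{eq:descent} holds. The space $\cL$ does not depend on the coefficients. By (ii) we may therefore apply \eqref{eq:dual} to the linear FBSDE with coefficients $\bar J$, which together with \eqref{eq:split} gives \eqref{eq:gamma}. Step 3 of the previous proof completes the argument.
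\end{proof}

\subsection{Convergence, and necessity of well-posedness}

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:lip} and \ref{a:wp} hold, with $T$, $L$ and $K$ arbitrary. Use the update of Case 1, or that of Case 2 under Assumption \ref{a:smooth}, or that of Case 3 under Assumption \ref{a:convex}. Then, for every $\theta^0\in\UU$ and every choice of controls, the error in \eqref{eq:err} satisfies
\begin{equation}\label{eq:main}
\mathcal E_k\le C\kappa^2\Big(q^kR_0^2+\sum_{j=0}^kq^{k-j}\ell_j\Big),\qquad k\ge0,
\end{equation}
where $C$ is an absolute constant and $\kappa,q$ are given by \eqref{eq:const}. In particular
\[
\limsup_{k\to\infty}\mathcal E_k\le8C\kappa^4\limsup_{k\to\infty}\ell_k ,
\]
so $\ell_k\to0$ implies $\mathcal E_k\to0$. If the losses decay geometrically, so does the error.
\end{thm}

\begin{proof}
\emph{Step 1: the error in $L^2$.} Propositions \ref{p:1}--\ref{p:3} give
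\begin{equation}\label{eq:Rk}
R_k^2\le q^kR_0^2+2\sum_{j<k}q^{k-1-j}\ell_j .
\end{equation}
Let $a^*=\Gamma(\Theta^*)\in\cA$. Then $R(\theta)=\|Q\Gamma(\theta)-Q\Gamma(\Theta^*)\|$, and \eqref{eq:bilip} yields
\begin{equation}\label{eq:equiv}
R(\theta)\le\|\Gamma(\theta)-a^*\|\le\Lambda\|\theta-\Theta^*\|\le\kappa R(\theta),\qquad\theta\in\UU .
\end{equation}
The projection $\Pi$ is nonexpansive and fixes $a^*$. By Proposition \ref{p:control}, $\|a^k-a^*\|\le\kappa R_k+\sqrt{\ell_k}$. Since $q\ge7/8$ and $\kappa\ge1$, \eqref{eq:Rk} gives
\begin{equation}\label{eq:L2}
\|a^k-a^*\|^2\le2\kappa^2R_k^2+2\ell_k\le5\kappa^2\Big(q^kR_0^2+\sum_{j=0}^kq^{k-j}\ell_j\Big).
\end{equation}

\emph{Step 2: the supremum.} Write $l=a^k-a^*\in\cL$ as $(S,\mu,\nu,S_T)$. Then $S=(X^k-X,Y^k-Y)$, the process $Z^k-Z$ is a block of $\nu$, and $\E\sup_t|S_t|^2<\infty$. It\^o's formula on $[t,T]$ gives
\[
\sup_t|S_t|^2\le|S_T|^2+\int_0^T\big(|S_s|^2+|\mu_s|^2\big)\rmd s+4\sup_t\Big|\int_0^t\ip{S_s}{\nu_s\rmd W_s}\Big| .
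\]
By the Burkholder--Davis--Gundy and Young inequalities, the expectation of the last term is at most $\frac12\E\sup_t|S_t|^2+C'\|\nu\|^2$, with $C'$ absolute. Hence $\mathcal E_k$ is at most an absolute multiple of $\|l\|^2$, and \eqref{eq:main} follows from \eqref{eq:L2}. The remaining statements follow from \eqref{eq:main} and $\sum_{j\ge0}q^j=8\kappa^2$.
\end{proof}

We turn to the converse. Consider maps $\Psi_e:\cI\to\UU$, $e\in\VV$, to be thought of as a fixed number of steps of some method applied to \eqref{eq:e}. Call the family \emph{consistent} with constant $c$ if
\[
\|\Psi_e(\Theta)-\Theta\|\le c\,\|D\Theta-F(\Theta)-e\|,\qquad\Theta\in\cI,\ e\in\VV .
\]
Say that it \emph{halves the error} if each equation \eqref{eq:e} has a solution $\Theta^e$ such that
\[
\|\Psi_e(\Theta)-\Theta^e\|\le\tfrac12\|\Theta-\Theta^e\|,\qquad\Theta\in\cI .
\]
Every power $\cP_e^N$ of the Picard map is consistent, with a constant depending only on $L,T,N$. Indeed $\cP_e^N(\Theta)$ is Lipschitz in $e$, and it equals $\Theta$ when $e=D\Theta-F(\Theta)$. Fixed affine combinations of such powers are then consistent too.

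\begin{thm}\label{thm:nec}
Let Assumption \ref{a:lip} hold.
\begin{enumerate}[(i)]
\item If a family that is consistent with constant $c$ halves the error, then Assumption \ref{a:wp} holds with $K=2c$.
\item Let $\Psi_e^N$ be the map $\theta^0\mapsto\theta^N$ of Case 1 with zero losses, applied to $F+e$. Then Assumption \ref{a:wp} holds if and only if $\Psi^N$ halves the error for some $N$. More precisely, under Assumption \ref{a:wp} any $N\ge16\kappa^2\log(2\kappa)$ suffices. Conversely, if $N$ steps suffice, Assumption \ref{a:wp} holds with $K=4+2\sqrt N$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) For $\Theta\in\cI$ the triangle inequality gives
\[
\|\Theta-\Theta^e\|\le2\|\Psi_e(\Theta)-\Theta\|\le2c\,\|D\Theta-F(\Theta)-e\| .
\]
Taking for $\Theta$ any solution with data $e'$ gives the Lipschitz bound. The case $e'=e$ gives uniqueness.

(ii) If $F$ satisfies Assumption \ref{a:wp}, so does $F+e$, with the same constant. By \eqref{eq:Rk} and \eqref{eq:equiv},
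\[
\|\theta^N-\Theta^e\|\le\kappa q^{N/2}\|\theta^0-\Theta^e\| ,
\]
and $\kappa q^{N/2}\le\kappa\exp(-N/(16\kappa^2))\le\frac12$ for the stated $N$.

For the converse, note that \eqref{eq:case1} and Proposition \ref{p:control} do not use Assumption \ref{a:wp}. With zero losses $a^k=\Pi\Gamma(\theta^k)$, so
\[
R_{k+1}^2+\|a^{k+1}-a^k\|^2=\|\Gamma(\theta^{k+1})-a^k\|^2\le\|\Gamma(\theta^k)-a^k\|^2=R_k^2 .
\]
Summation and the Cauchy--Schwarz inequality give $\|a^N-a^0\|\le\sqrt N R_0$. Hence
\[
\|\theta^N-\theta^0\|\le\|\Gamma(\theta^N)-\Gamma(\theta^0)\|\le R_N+\sqrt NR_0+R_0\le(2+\sqrt N)R_0 .
\]
For $\theta^0\in\cI$ we have $R_0\le\|D\theta^0-F(\theta^0)-e\|$. So the family is consistent with constant $2+\sqrt N$, and (i) applies.
\end{proof}

\begin{rem}
Thus the iteration of Case 1 converges geometrically whenever any consistent method converges uniformly in the above sense. For fixed $L$, the number of steps it needs to halve the error is of order $K^2$, up to a logarithm, where $K$ is the best constant in Assumption \ref{a:wp}. The necessity concerns the whole family \eqref{eq:e}. It does not exclude convergence for one particular $e$ without Assumption \ref{a:wp}.
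\end{rem}

\section{The algorithm for fully-coupled FBSDEs}

The three iterations differ only in line 5 below.

\begin{algorithm}[H]
\caption{Terminal-loss iteration with a pointwise update}
\begin{algorithmic}[1]
\Require An initial guess $\theta^0\in\UU$ and positive tolerances $\varepsilon_k\to0$.
\Ensure The processes $(X^k,Y^k,Z^k)$.
\For{$k=0,1,2,\dots$}
\State Evaluate $b,\sigma,f,g$ at $\theta^k$ and regroup $\Gamma(\theta^k)$ as in \eqref{eq:regroup}.
\State Find controls $(U_0,V)$ in \eqref{eq:control} with loss $\ell_k\le\varepsilon_k$.
\State Solve \eqref{eq:S} forward to obtain $a^k$ and $(X^k,Y^k,Z^k)$.
\State Compute $\theta^{k+1}$ by \eqref{eq:case1}, \eqref{eq:case2} or \eqref{eq:case3}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}
Line 3 is a linear least-squares problem in $(U_0,V)$, since
\[
U_T=\ee^TU_0+\int_0^T\ee^{T-t}(\mu_t-\bar S_t)\rmd t+\int_0^T\ee^{T-t}V_t\rmd W_t .
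\]
Its minimum is zero, so every positive tolerance can be met within any dense class of controls. As in the third algorithm of \cite{JPPZ}, the controls are in general path-dependent. In Case 2 the mean of $N$ over $\Xi$ is at most $1+\delta^{-1}(R_k^2+\ell_k)^{1/2}$, which tends to $1$. Asymptotically, line 5 then costs one Jacobian-vector product per point on average.
\end{rem}

\begin{rem}
The method can serve as a safeguard for the algorithm of \cite{JPPZ}. After line 5, run any number of inexact Picard steps, with result $\tilde\Theta\in\cI$. Replace $\theta^{k+1}$ by $\tilde\Theta$ if
\[
\|D\tilde\Theta-F(\tilde\Theta)\|\le\|\Gamma(\theta^{k+1})-a^k\| .
\]
The left side dominates $R(\tilde\Theta)$, so \eqref{eq:Rk} and Theorem \ref{thm:main} remain valid.
\end{rem}

\begin{rem}
One may also replace $\theta^{k+1}$ by any element of $\UU$ within distance $\eta_k$, such as a step process or a fitted network. Since $R$ is $\Lambda$-Lipschitz, \eqref{eq:step} gives $R_{k+1}\le\sqrt q\,R_k+\sqrt{2\ell_k}+\Lambda\eta_k$. Hence $\mathcal E_k\to0$ whenever $\ell_k\to0$ and $\eta_k\to0$.
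\end{rem}

\section{Examples}

In the first two examples we check Assumption \ref{a:convex}(i) by the following observation. Suppose that the Jacobian of a Lipschitz map $\Phi$ lies almost everywhere in a compact convex set $\cJ$. Then $\Phi(\vartheta+h)-\Phi(\vartheta)\in\cJ h$ for all $\vartheta,h$. This holds for the mollifications of $\Phi$ by integration along the segment, and it passes to the limit.

\subsection{Example 1. Short horizon or weak coupling}

Fix $T$ and $L$. Fix also, if desired, Lipschitz or one-sided Lipschitz bounds for the individual coefficients, as in \cite[Assumption 3]{JPPZ}. Suppose that there are $c<\infty$ and $\rho<1$ such that, for all coefficients obeying these bounds,
\begin{equation}\label{eq:contr}
\|\cP_0^N(\theta)-\cP_0^N(\theta')\|\le c\rho^N\|\theta-\theta'\|,\qquad N\ge1,\quad\theta,\theta'\in\UU .
\end{equation}
By \eqref{eq:sde} and \eqref{eq:bsde}, this is so whenever the bounds make $(y,z)\mapsto(Y,Z)$ a strict contraction with a common factor, either in an exponentially weighted $M^2$ norm or in the norm $(\E\sup_t|Y_t|^2+\|Z\|^2)^{1/2}$. This is the role of the smallness condition in \cite[Theorem 4]{JPPZ}. The proof there uses $C_5<1$, where $C_5$ depends on $T$ and a global Lipschitz constant and bounds the square of the contraction factor in the latter norm.

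\begin{prop}
Under \eqref{eq:contr}, Assumptions \ref{a:wp} and \ref{a:convex} hold.
\end{prop}

\begin{proof}
Adding $e$ does not change the bounds, so \eqref{eq:contr} holds for every $\cP_e$. Choose $N$ with $c\rho^N\le\frac12$. Then $\cP_e$ has a fixed point, and the consistent family $\cP_e^N$ halves the error. Theorem \ref{thm:nec}(i) gives Assumption \ref{a:wp}, with one constant $K$ for all coefficients obeying the bounds.

Let $\cJ_\zeta$ be the set of linear maps obeying the bounds. It is compact and convex, and it contains the Jacobians of $F_\zeta$ wherever they exist. This gives Assumption \ref{a:convex}.
\end{proof}

\subsection{Example 2. Monotone coefficients on any horizon}

Let $G$ be an $m\times n$ matrix of full rank, and let hats denote increments. The conditions of Peng and Wu are
\begin{equation}\label{eq:mono}
\begin{gathered}
-\ip{G^\top\hat f}{\hat x}+\ip{G\hat b}{\hat y}+\ip{G\hat\sigma}{\hat z}\le-\beta_1|G\hat x|^2-\beta_2\big(|G^\top\hat y|^2+|G^\top\hat z|^2\big),\\
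\ip{\hat g}{G\hat x}\ge\mu_1|G\hat x|^2 .
\end{gathered}
\end{equation}
The constants are nonnegative, and either (a) $m\ge n$ and $\beta_1,\mu_1>0$, or (b) $n\ge m$ and $\beta_2>0$. Under Assumption \ref{a:lip} and \eqref{eq:mono}, equation \eqref{eq:FBSDE} has a unique solution for every $T$ \cite[Theorem 2.6]{PW}. In \cite{JPPZ} monotonicity is assumed for the first two algorithms, but it is not covered by the convergence theorem. The stability estimate below is standard, and we include it to track the constant.

\begin{prop}\label{p:mono}
Under \eqref{eq:mono}, Assumptions \ref{a:wp} and \ref{a:convex} hold. If $G=I$ and $\beta_1,\beta_2,\mu_1\ge\beta>0$, one can take $K=1/\beta$. The constants $\kappa$ and $q$ in \eqref{eq:main} then depend only on $L$ and $\beta$, and not on $T$ or the dimensions.
\end{prop}

\begin{proof}
Adding $e$ preserves \eqref{eq:mono}, so $\Theta^e$ exists and is unique. Put $\hat\Theta=\Theta^e-\Theta^{e'}$ and $\hat e=e-e'$. It\^o's formula for $\ip{G\hat X_t}{\hat Y_t}$ gives
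\[
\mu_1\|G\hat X_T\|^2+\beta_1\|G\hat X\|^2+\beta_2\big(\|G^\top\hat Y\|^2+\|G^\top\hat Z\|^2\big)\le|G|\,\|\hat e\|\,\|\hat\Theta\| .
\]
This yields $K=1/\beta$ in the special case. In case (a), $G$ is injective, so the left side controls $(\hat X,\hat X_T)$, and \eqref{eq:bsde} then controls $(\hat Y,\hat Z)$. In case (b), $G^\top$ is injective, so the left side controls $(\hat Y,\hat Z)$, and \eqref{eq:sde} then controls $(\hat X,\hat X_T)$. In both cases
\[
\|\hat\Theta\|^2\le c\,\big(\|\hat e\|\,\|\hat\Theta\|+\|\hat e\|^2\big),
\]
where $c$ depends only on $G,\beta_1,\beta_2,\mu_1,L,T$. Assumption \ref{a:wp} follows.

For Assumption \ref{a:convex}, let $\cJ_\zeta$ consist of the linear maps of norm at most $L$ that satisfy the corresponding line of \eqref{eq:mono}. These sets are compact and convex and contain the Jacobians of $F_\zeta$. The argument above applies, with the same constants, to every measurable choice from them.
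\end{proof}

\subsection{Example 3. Neither contractive nor monotone}

Let $n=m$ and $d=1$, and let $\Phi$ be any bi-Lipschitz bijection of $\R^n$. Take
\[
b=f=0,\qquad\sigma(z)=z-\Phi(z),\qquad g(x)=x .
\]
In \eqref{eq:e} the pair $\bar Y=Y-X$, $\bar Z=\Phi(Z)-e^\sigma$ must solve
\[
\bar Y_t=e^g+\int_t^T(e^f_s+e^b_s)\rmd s-\int_t^T\bar Z_s\rmd W_s .
\]
This BSDE determines $Z=\Phi^{-1}(\bar Z+e^\sigma)$, then $X$, then $Y$. The resulting triple solves \eqref{eq:e} and is Lipschitz in $e$. So Assumption \ref{a:wp} holds for every $T$.

For $n=1$ and $\Phi(z)=-z$, each Picard step doubles the error in $Z$, and \eqref{eq:mono} fails for both signs of $G$. The example also explains the nonconvex problem in Case 1: a method that covers all of Assumption \ref{a:wp} must be able to invert an arbitrary bi-Lipschitz map.

\subsection{Example 4. A monotone FBSDE that Picard steps cannot solve}

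Identify $\R^2$ with $\mathbb C$, and take $n=m=2$, $d=1$, $T=2\pi$. For a deterministic function $A:[0,T]\to\mathbb C$, consider
\begin{equation}\label{eq:bad}
\begin{cases}
\mathrm dX_t=(iX_t-Y_t)\rmd t+(1-A(t)Z_t)\rmd W_t,&X_0=0,\\
\mathrm dY_t=-X_t\rmd t+Z_t\rmd W_t,&Y_T=2X_T .
\end{cases}
\end{equation}
If $A$ is continuous and $\operatorname{Re}A\ge1$, then \eqref{eq:mono} holds with $G=I$ and $\beta_1=\beta_2=\mu_1=\frac12$. All three iterations of Theorem \ref{thm:main} then converge. In this subsection we write $\cP$ for the Picard map acting on pairs $v=(y,z)\in M^2$.

\begin{thm}\label{thm:fail}
There are a smooth function $A$ with $\operatorname{Re}A\ge1$ and a constant $c>0$ with the following property. Let $(X,Y,Z)$ solve \eqref{eq:bad}. Every sequence with
\[
v^0=0,\qquad v^{k+1}\in\operatorname{span}\{v^0,\dots,v^k,\cP v^0,\dots,\cP v^k\}
\]
satisfies $\|v^k-(Y,Z)\|\ge c$ for all $k$.
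\end{thm}

\begin{proof}
We construct a closed subspace that is invariant under $\cP$ and does not contain $(Y,Z)$.

\emph{Step 1: the choice of $A$.} For $\lambda\in\mathbb C$ let $(\phi_\lambda,\psi_\lambda)$ solve on $[0,T]$ the linear system
\[
\phi'=-i\phi-\psi,\qquad\psi'=-\lambda\phi,\qquad\phi(T)=2,\quad\psi(T)=1 .
\]
The solution is smooth in $\lambda$ and in time. For $\lambda=0$ we have $\psi_0=1$ and $\ee^{it}\phi_0(t)=2-i+i\ee^{it}$. This number has real part at least $1$ and modulus at most $4$, so its reciprocal has real part at least $1/16$. For small $\varepsilon\in(0,1)$ put
\[
\lambda(t)=-\varepsilon\ee^{it},\qquad A(t)=-\frac{\psi_{\lambda(t)}(t)}{\lambda(t)\,\phi_{\lambda(t)}(t)} .
\]
As $\varepsilon\to0$, we have $\phi_{\lambda(t)}(t)\to\phi_0(t)$ and $\varepsilon A(t)\to1/(\ee^{it}\phi_0(t))$, uniformly in $t$. Fix $\varepsilon$ so small that the denominator never vanishes and $\operatorname{Re}A\ge1$.

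\emph{Step 2: the Picard map on Wiener integrals.} Let $\mathcal M$ be the set of pairs $(y,z)$ such that $z\in L^2(0,T;\mathbb C)$ is deterministic and $y_u=\int_0^u\eta(t,u)\rmd W_t$, with $\eta$ deterministic and square integrable on $\{0<t<u<T\}$. By It\^o's isometry, $\mathcal M$ is a closed subspace of $M^2$.

For such an input, the stochastic Fubini theorem shows that the forward solution is $\int_0^u\chi(t,u)\rmd W_t$, where
\[
\partial_u\chi=i\chi-\eta,\qquad\chi(t,t)=1-A(t)z(t).
\]
Taking conditional expectations in the backward equation shows that $\cP(y,z)\in\mathcal M$, with
\[
\eta^+(t,u)=2\chi(t,T)+\int_u^T\chi(t,s)\rmd s,\qquad z^+(t)=\eta^+(t,t).
\]

\emph{Step 3: a scalar recursion.} Define a bounded linear map $\mathcal M\to L^2(0,T;\mathbb C)$, $(y,z)\mapsto h$, by
\[
h(t)=A(t)z(t)+\frac1{\phi_{\lambda(t)}(t)}\int_t^T\phi_{\lambda(t)}(u)\,\eta(t,u)\rmd u ,
\]
and let $h^+$ correspond to $\cP(y,z)$. Fix $t$ outside a null set, and write $\lambda,\phi,\psi$ for $\lambda(t),\phi_{\lambda(t)},\psi_{\lambda(t)}$. The equations above give
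\[
\partial_u(\phi\chi-\psi\eta^+)=\phi\,(\lambda\eta^+-\eta).
\]
The function $\phi\chi-\psi\eta^+$ vanishes at $u=T$. By the definition of $A$, its value at $u=t$ is $\phi(t)\big(1-A(t)z(t)+\lambda A(t)z^+(t)\big)$. Integrating over $[t,T]$ and dividing by $\phi(t)$ gives $\lambda h^+=h-1$, that is,
\begin{equation}\label{eq:h}
h^+(t)=\varepsilon^{-1}\ee^{-it}\big(1-h(t)\big).
\end{equation}

\emph{Step 4: the invariant subspace.} Let $\mathcal H$ be the closed complex span of the functions $\ee^{-ijt}$, $j\ge1$, in $L^2(0,2\pi)$. Let $\mathcal N=\{(y,z)\in\mathcal M:h\in\mathcal H\}$. This is a closed linear subspace, and $\cP\mathcal N\subset\mathcal N$ by \eqref{eq:h}. It therefore contains every $v^k$.

The pair $(Y,Z)$ is a fixed point of $\cP$. If it belonged to $\mathcal N$, then \eqref{eq:h} would give $h(t)=(1+\varepsilon\ee^{it})^{-1}$. This function has mean $1$ over $[0,2\pi]$, whereas every element of $\mathcal H$ has mean $0$. Hence $(Y,Z)\notin\mathcal N$, and we take $c=\operatorname{dist}((Y,Z),\mathcal N)>0$.
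\end{proof}

The scalar weights in Theorem \ref{thm:fail} may be chosen adaptively, even with knowledge of the solution. In particular, the conclusion of \cite[Theorem 4]{JPPZ} fails for the Picard iteration under \eqref{eq:mono}, even when every loss is zero.

\section{Conclusions}

A Lipschitz FBSDE can be solved by a sequence of decoupled terminal-loss problems as soon as it is well-posed in the sense of Assumption \ref{a:wp}, and this condition is necessary for uniform convergence. The smallness condition of \cite{JPPZ} is therefore a limitation of the Picard iteration, and no linear combination of Picard steps removes it.

Like \cite[Theorem 4]{JPPZ}, our results are in continuous time and are expressed through the losses that are achieved. We have not estimated the cost of time discretization, sampling or training, and we report no numerical experiments. We also do not claim that Assumption \ref{a:wp} holds for the nondegenerate Markovian equations of \cite{MPY}, for which methods based on the decoupling field remain complementary.

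\end{document}
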